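# The exact approximation threshold of non-convex relaxed ℓ_q analysis minimization under the D-RIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the non-convex relaxed $\ell_q$ analysis model ($0<q<1$) with a tight frame $D$ can be minimized in polynomial time. Suppose that the coupling parameter satisfies $\rho\ge1$, that $\|A\|^2\le L$ with $L\ge1$, and that the data are $k$-compressible. We define a constant $\alpha_q(\kappa)$ by a scalar variational formula and show that it is of order $\kappa^{(1-q)/(2-q)}$. If the D-RIP constant satisfies $\delta_{2k}\le c\eta^3$, a randomized polynomial-time algorithm comes within the factor $(1+\eta)\alpha_q(\rho+L)$ of the global minimum. For every integer $L$, the factor $(1-\eta)\alpha_q(\rho+L)$ is NP-hard, however small the fixed bound on $\delta_{2k}$ is. As by-products, no constant factor is attainable for the unrelaxed model unless P = NP, and $\alpha_q(\kappa)$ is also the exact threshold for $\ell_q$-regularized least squares with condition number $\kappa$.

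**Key words.** Compressed sensing; Non-convex relaxed $\ell_q$ minimization; Restricted isometry property adapted to $D$; Hardness of approximation; Semidefinite programming.

## 1 Introduction

In compressed sensing, a signal $x\in\mathbb R^n$ is estimated from

$$b=Ax+w,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ is known and $w$ is noise. Many signals become compressible only after analysis by a redundant system. Throughout, $D\in\mathbb R^{n\times p}$ is a tight frame, that is, $DD^*=I$. The standard hypothesis on $A$ is the following.

**Definition 1.1.** *(D-RIP [1]). The constant $\delta_k$ is the least $\delta$ such that $\big|\|ADv\|_2^2-\|Dv\|_2^2\big|\le\delta\|Dv\|_2^2$ for every $k$-sparse $v\in\mathbb R^p$.*

For $0<q<1$, the $\ell_q$ analysis model is

$$\min_{x}\ \lambda\|D^*x\|_q^q+\tfrac12\|Ax-b\|_2^2 .\tag{1.2}$$

Its penalty has no simple proximal map. Tan, Eldar, Beck and Nehorai [2], for $q=1$, and Huang, Zhang, Liu and Wang [3], for $q\le1$, therefore studied the relaxed model

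$$F^\star=\min_{x,z}F(x,z),\qquad F(x,z)=\lambda\|z\|_q^q+\tfrac12\|Ax-b\|_2^2+\tfrac\rho2\|D^*x-z\|_2^2 .\tag{1.3}$$

We use the $q$-th power of the quasi-norm, as the proofs in [3] do. The same relaxation underlies half-quadratic deconvolution [4] and the SR3 method [5].

The non-convex recovery results of [3, 6] concern global minimizers, and the reason given in [3] for introducing (1.3) is that it is easier to solve than (1.2). This raises a basic question: how close to $F^\star$ can an efficient algorithm get, and how does the answer depend on $q$, $\rho$ and $A$?

Earlier work gives partial information on related problems. Least squares with an $\ell_q$ penalty is strongly NP-hard [7] and hard to approximate additively [8]. Projection onto the cosparse set is NP-hard [9]. For sparsity in a basis, Zhang and Zhang [10] study approximate global solutions with additive error. Dong, Chen and Linderoth [11] propose a semidefinite relaxation with randomized rounding for the $\ell_0$ penalty. It requires a positive definite Gram matrix, and the rounding is assessed numerically. Yi and Li [12] give approximation algorithms for cardinality-constrained ridge regression. Under a Small-Set Expansion Hypothesis, Lin, Mirrokni and Woodruff [13] determine the exponent of the condition number in the support size needed for sparse least squares. To our knowledge, no sharp approximation ratio was known for (1.3), or for $\ell_q$-regularized least squares.

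In this paper, we find the exact ratio for (1.3) on compressible data, for $\rho\ge1$ and in the limit of small $\delta_{2k}$. It depends on $\rho$ and on the bound $L\ge\|A\|^2$ only through their sum. The lower bound is proved for integer $L$. The upper bound holds for underdetermined systems, where the quadratic part of (1.3) is singular.

The hardness proof uses the Smooth Label Cover method of Guruswami, Raghavendra, Saket and Wu [14], in the form given by Briët, Regev and Saket [15]. The idea of matching a semidefinite rounding with a dictatorship test is due to Raghavendra [16]. Our rounding analysis uses the forward-backward envelope, see [17]. Two further ingredients handle undersampling. Lemma 3.4 makes the problem strongly convex by a perturbation that is small on sparse vectors. Lemma 3.3 shows that the Gaussian noise in the rounding can be kept small enough for the D-RIP of order $2k$ to control it.

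We use the following notation. $\|A\|$ is the spectral norm, and $\langle B,B'\rangle=\operatorname{tr}(B^*B')$. The vector $v_S$ is the restriction of $v$ to $S$, and $\sigma_k(v)_q$ is the $\ell_q$ error of its best $k$-sparse approximation. We put $\operatorname{cap}(v)=\sum_i\min\{|v_i|,1\}$, which is subadditive and at most $\min\{\|v\|_1,\|v\|_q^q\}$. The letters $c,C$ denote positive absolute constants.

In algorithmic statements, $q$ is a fixed rational number and inputs are rational. Convex programs, scalar minimizations and Gaussian samples are computed to polynomially many bits, and we suppress the resulting negligible errors.

Section 2 states the results, Section 3 lists the lemmas, and Section 4 contains all proofs.

## 2 Main results

Fix $0<q<1$. For $\kappa>1$, put

$$\theta=\frac{1-q}{2-q},\qquad \gamma=\frac{\kappa}{\kappa-1},\qquad \varepsilon=\kappa^{-\frac1{2-q}},\qquad e(u)=\min_{z\in\mathbb R}\Big\{|z|^q+\frac\kappa2(u-z)^2\Big\}.$$

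For a real random variable $X$, a number $t\ge0$ and a standard normal variable $g$, let

$$J(X)=\mathbb E\,e(X)+\frac\gamma2\operatorname{Var}X,\qquad X^{(t)}=\mathbb EX+t\sqrt{\operatorname{Var}X}\,g .$$

**Definition 2.1.** *The threshold is*

$$\alpha_q(\kappa)=\sup_{X_1,\dots,X_M}\ \inf_{t\ge0}\ \frac{\sum_jJ(X_j^{(t)})}{\sum_jJ(X_j)},\tag{2.1}$$

*where the supremum is over all finite lists of finitely valued random variables, not all identically zero.*

**Definition 2.2.** *Let $L\ge\max\{1,\|A\|^2\}$, $\kappa=\rho+L$ and $\tau=(\lambda\kappa/\rho)^{1/(2-q)}$. An instance of (1.3) is $k$-compressible if some pair $(x,z)$ satisfies*

$$\lambda\sigma_k(z)_q^q+\tfrac12\|Ax-b\|_2^2+\tfrac\rho2\|D^*x-z\|_2^2\le k\lambda\tau^q .$$

In the model (1.1), this holds whenever $\lambda\sigma_k(D^*x)_q^q+\frac12\|w\|_2^2\le k\lambda^{2/(2-q)}$. The $k$ largest coefficients are unrestricted.

**Theorem 2.3.** *Let $0<\eta<1$, $\rho\ge1$ and $L\ge\max\{1,\|A\|^2\}$. Suppose that the instance is $k$-compressible and that $\delta_{2k}\le c\eta^3$. Given the instance, $k$, $L$ and $\eta$, a randomized algorithm finds $(\hat x,\hat z)$ such that, with probability at least $2/3$,*

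$$F(\hat x,\hat z)\le(1+\eta)\,\alpha_q(\rho+L)\,F^\star .$$

*Its running time is polynomial in the input length, $\rho+L$ and $1/\eta$.*

The next result shows that the constant cannot be lowered.

**Theorem 2.4.** *Fix a rational $\rho>0$, an integer $L\ge1$ and $\delta,\eta\in(0,1)$. It is NP-hard to approximate $F^\star$ within the factor $(1-\eta)\alpha_q(\rho+L)$. This holds even when $AA^*=LI$, $n=Lm$, $\delta_{2k}\le\delta$, and $b=Ay$ with $D^*y$ exactly $k$-sparse.*

These instances are $k$-compressible. Hence no randomized polynomial-time algorithm improves the constant in Theorem 2.3 for any integer $L$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 2.5.** *For every $\kappa>1$, we have $\alpha_q(\kappa)>1$ and*

$$\tfrac18\kappa^\theta\le\alpha_q(\kappa)\le2\kappa^\theta+1 .$$

**Remark 2.6.** A matrix with independent $N(0,1/m)$ entries satisfies $\delta_{2k}\le\delta$ with high probability once $m\ge C\delta^{-2}k\log(3p/k)$ [1]. It also has $\|A\|^2\le Cn/m$ when $m\le n$. Theorem 2.3 thus applies at the usual number of measurements. In Theorem 2.4, the threshold is $\alpha_q(\rho+n/m)$, so coupling and undersampling have exactly the same computational cost. Table 2.1 lists some exponents.

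| $q$ | Order of the optimal ratio |
|---|---|
| 0.2 | $(\rho+L)^{4/9}$ |
| 0.5 | $(\rho+L)^{1/3}$ |
| 0.8 | $(\rho+L)^{1/6}$ |
| 0.9 | $(\rho+L)^{1/11}$ |

Table 2.1: The optimal ratio for different $q$.

Theorem 2.4 concerns the objective value. It does not say that recovery in $\ell_2$ is hard. The limit $\rho\to\infty$ does, however, have a consequence for recovery in $\ell_q$.

**Proposition 2.7.** *Fix $K\ge1$ and let $A=I$.*

*(a) It is NP-hard to approximate the minimum of (1.2) within the factor $K$.*

*(b) Unless P = NP, no polynomial-time decoder, given $D$, $k$, $b=x+w$ and $r\ge\|w\|_2$, always returns $\hat x$ with*

$$\max\Big\{\|\hat x-x\|_2,\ k^{\frac12-\frac1q}\|D^*(\hat x-x)\|_q\Big\}\le K\Big(r+k^{\frac12-\frac1q}\sigma_k(D^*x)_q\Big).$$

*A minimizer of $\|D^*\tilde x\|_q$ subject to $\|\tilde x-b\|_2\le r$ satisfies this bound with a constant depending only on $q$.*

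The same proofs settle ordinary $\ell_q$ regularization.

**Proposition 2.8.** *Fix a rational $\kappa>1$ and $0<\eta<1$. Consider minimizing $\lambda\|z\|_q^q+\frac12\|Bz-b\|_2^2$ for matrices with $I\preceq B^*B\preceq\kappa I$. The factor $(1+\eta)\alpha_q(\kappa)$ is attainable in randomized polynomial time, and the factor $(1-\eta)\alpha_q(\kappa)$ is NP-hard.*

## 3 Technical lemmas

Write $\alpha=\alpha_q(\kappa)$. Let $\operatorname{prox}(u)$ be a minimizer in the definition of $e(u)$, applied to vectors coordinatewise. We work with the following normal form.

**Definition 3.1.** *Let $Q\ge0$ be a quadratic function on $\mathbb R^p$ with Hessian $H$. Let $E$ be symmetric and put $H_1=H+E$. The pair $(Q,E)$ is $(\kappa,k,\delta)$-admissible if*

- *(A1) $H\preceq\kappa I$ and $I\preceq H_1\preceq\kappa I$;*
- *(A2) $|v^*Ev|\le\delta\|v\|_2^2$ for all $2k$-sparse $v$;*
- *(A3) $\sigma_k(z^\circ)_q^q+Q(z^\circ)\le k$ for some $z^\circ$.*

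*We put $f(z)=\|z\|_q^q+Q(z)$, and denote a minimizer by $z^\star$ and the minimum by $f^\star$.*

**Lemma 3.2.** *(a) $e(u)$ is nondecreasing in $|u|$, and $\sqrt e$ is $\sqrt{\kappa/2}$-Lipschitz. Moreover $e(u)\le\min\{|u|^q,\kappa u^2/2\}$ and $e(u+v)\le e(u)+|v|^q$.*

*(b) $|u-\operatorname{prox}(u)|\le2\varepsilon$ for all $u$, and $\operatorname{prox}(u)=0$ for $|u|\le\varepsilon$.*

**Lemma 3.3.** *For every finite list of finitely valued $X_j$ and every $W>0$, there is $t\ge0$ with*

$$\sum_jJ(X_j^{(t)})+\kappa t^2W\le\alpha\Big(\sum_jJ(X_j)+W\Big).$$

**Lemma 3.4.** *Let $\rho\ge1$ and let the instance be $k$-compressible. Then $\min_xF(x,\tau z)=\lambda\tau^qf(z)$ for an explicitly computable $(\kappa,k,\delta_{2k})$-admissible pair. If $AA^*=LI$, this holds for every $\rho>0$, and $H_1=\kappa(I-D^*D)+D^*D$.*

**Lemma 3.5.** *Let $(Q,E)$ be admissible with $\delta\le2^{-10}$, and let*

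$$26\min\{k,f^\star\}\le V\le52\min\{k,f^\star\}.\tag{3.1}$$

*Then $Q(z^\star)\le V$, and every minimizer $\nu$ of $\|z\|_1$ subject to $Q(z)\le V$ satisfies*

$$\|\nu-z^\star\|_2^2\le17V,\qquad\|\nu-z^\star\|_1\le11V,\qquad\operatorname{cap}(\nu)\le12V .$$

**Lemma 3.6.** *Let $(Q,E)$ satisfy (A1). Let $Z_1,\dots,Z_p$ be finitely valued with means $\mu_i$, and let $\Sigma\succeq0$ have diagonal entries $\operatorname{Var}Z_i$. Put*

$$\Psi=\sum_i\mathbb E|Z_i|^q+Q(\mu)+\tfrac12\langle H_1,\Sigma\rangle.\tag{3.2}$$

*With $G=I-H_1/\kappa$ and $\xi\sim N(0,\Sigma)$, define*

$$u^t=\mu-\nabla Q(\mu)/\kappa+tG\xi,\qquad z^t=\operatorname{prox}(u^t).\tag{3.3}$$

*There is a function $\Lambda(t)\ge0$ such that:*

*(a) $\mathbb E\big[f(z^t)+\frac12(z^t-\mu)^*E(z^t-\mu)\big]\le\Lambda(t)$;*

*(b) $\sqrt\Lambda$ is Lipschitz with constant $\sqrt{\kappa\operatorname{tr}\Sigma/2}$;*

*(c) for every $W>0$, some $t\ge0$ satisfies $\Lambda(t)+\kappa t^2W\le\alpha(\Psi+W)$.*

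**Lemma 3.7.** *Fix $\eta>0$ and rational-valued random variables $X_1,\dots,X_M$, not all constant, on a finite set $\Omega$ with the uniform measure. Let $J_*=\inf_t\sum_jJ(X_j^{(t)})$. There is a polynomial-time reduction from an NP-hard promise problem that outputs an integer $N$, a rational tight frame $D_0\in\mathbb Q^{n_0\times p_0}$ with $p_0=MN+1$, and $y_0\in\mathbb Q^{n_0}$. Here $N$ is a multiple of $|\Omega|$ and exceeds any prescribed constant. With*

$$\Phi(x)=\sum_ie\big((D_0^*x)_i\big)+\frac\gamma2\|x-y_0\|_2^2,$$

*the following hold.*

*(YES) There are $x$ and $u$ with $\|D_0^*x-u\|_q^q\le1$ and $\|x-y_0\|_2^2\le N\sum_j\operatorname{Var}X_j$. The vector $u$ consists of one entry equal to $N$ and, for each $j$, $N$ entries whose empirical law is that of $X_j$. In particular, $\Phi(x)\le N(\sum_jJ(X_j)+\eta)$.*

*(NO) $\Phi(x)\ge N(J_*-\eta)$ for every $x$.*

The promise problem is Smooth Label Cover. An instance is a regular graph $(\mathcal V,\mathcal E)$ with maps $\pi_{e,v},\pi_{e,w}:[R]\to[R']$ for each edge $e=(v,w)$. A labeling $l:\mathcal V\to[R]$ satisfies this edge if $\pi_{e,v}(l(v))=\pi_{e,w}(l(w))$.

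**Lemma 3.8.** *([14]; [15, Theorem 2.1]). For $\zeta,\varsigma>0$, there are integers $R,R'$ depending on $(\zeta,\varsigma)$, and $d$ depending only on $\zeta$, such that it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have three further properties:*

*(i) for every vertex $v$ and labels $i\ne j$, at most a $\varsigma$ fraction of the edges at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(j)$;*

*(ii) every fiber of every $\pi_{e,v}$ has at most $d$ elements;*

*(iii) every set containing an $\eta$ fraction of the vertices induces at least $\eta^2|\mathcal E|/2$ edges.*

## 4 Proofs

We first record some elementary facts about an admissible pair. Since $Q\ge0$ and $H\preceq\kappa I$, we have $\|\nabla Q\|_2^2\le2\kappa Q$. Thus $\sqrt Q$ is $\sqrt{\kappa/2}$-Lipschitz.

Split a vector $v$ into blocks $v_j$ of size $k$ in order of decreasing magnitude. Then $\sum_j\|v_j\|_2\le\|v\|_2+\|v\|_1/\sqrt k$, and (A2) gives $|v_i^*Ev_j|\le\delta\|v_i\|_2\|v_j\|_2$. Hence

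$$|v^*Ev|\le\delta\big(\|v\|_2+\|v\|_1/\sqrt k\big)^2.\tag{4.1}$$

For $h=z-z'$, we have $Q(z)+Q(z')=2Q(\frac{z+z'}2)+\frac14h^*Hh$. Together with $H+E\succeq I$, this gives

$$\|h\|_2^2\le4Q(z)+4Q(z')+\delta\big(\|h\|_2+\|h\|_1/\sqrt k\big)^2.\tag{4.2}$$

**The proof of Theorem 2.3.** By Lemma 3.4, it suffices to approximate the minimum of $f$ for an admissible pair. The vector $\hat x$ is then found by least squares. We assume $\delta\le\min\{\eta^3,2^{-10}\}$ and obtain the factor $(1+C\eta)\alpha$. Rescaling $\eta$ gives the theorem.

*Step 1: a pilot estimate.* If $Q(0)=0$, return $0$. Otherwise, distinguishing whether $\|z\|_2^2\le Q(0)/(2\kappa)$ gives

$$f^\star\ge\min\big\{Q(0)/4,\ (Q(0)/(2\kappa))^{q/2}\big\}.$$

So a value $V$ satisfying (3.1) lies among polynomially many powers of two. We try all of them, discard infeasible programs, and finally return the best point found. Fix the correct $V$ and compute $\nu$ as in Lemma 3.5.

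*Step 2: a semidefinite program.* Put $\varrho=\min\{V,\sqrt V\}$ and $\Delta=\eta\varrho/(p\sqrt\kappa)$. Let $\Gamma_i$ be the set of multiples of $\Delta$ within $30\varrho$ of $\nu_i$. It has at most $Cp\sqrt\kappa/\eta$ elements.

The variables are the laws of random variables $Z_i$ on $\Gamma_i$, with means $\mu_i$, and a matrix $Y\succeq\mu\mu^*$ with $Y_{ii}=\mathbb EZ_i^2$. With $\Sigma=Y-\mu\mu^*$ and $\Psi$ as in (3.2), we minimize

$$\Psi+\tfrac12(\mu-\nu)^*E(\mu-\nu)\tag{4.3}$$

subject to

$$Q(\mu)\le30V,\qquad\|\mu-\nu\|_1\le30V,\qquad\operatorname{tr}\Sigma+\|\mu-\nu\|_2^2\le30V.\tag{4.4}$$

Since $H_1=H+E$, the terms quadratic in $\mu$ cancel in (4.3). They also cancel in the last constraint. This is therefore a convex program with a linear objective.

Round $z^\star$ toward zero to multiples of $\Delta$, and call the result $z'$. Then $\|z'-z^\star\|_1\le\eta\varrho/\sqrt\kappa$. It follows that $Q(z')\le Q(z^\star)+2\eta V$ and $f(z')\le f^\star+2\eta V$. By Lemma 3.5, the choice $Z_i=z_i'$, $\Sigma=0$ is feasible, with slack in (4.4).

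By (4.1) and $V\le52k$, the second term of (4.3) has magnitude at most $C\delta V$ on the feasible set. The optimal solution therefore satisfies

$$\Psi\le f^\star+2\eta V+C\delta V\le(1+C\eta)f^\star .$$

*Step 3: the noise level.* Apply Lemma 3.6(c) with $W=\eta f^\star$. Theorem 2.5 gives $\alpha/\kappa\le3\kappa^{\theta-1}=3\varepsilon$. Hence some $t$ satisfies

$$\Lambda(t)\le(1+C\eta)\alpha f^\star,\qquad t^2\le C\varepsilon/\eta.\tag{4.5}$$

By Lemma 3.6(b), rounding $t$ down to a multiple of $\eta/\sqrt\kappa$ increases $\sqrt\Lambda$ by at most $\eta\sqrt{15V}$. Thus (4.5) persists with a larger $C$. The algorithm tries all such multiples up to $\sqrt{C/\eta}$ and samples $z^t$ from (3.3).

*Step 4: removing the perturbation.* Put $h=u^t-\mu$. By (4.4), (4.5) and $1/\kappa\le\varepsilon$,

$$\mathbb E\|h\|_2^2\le2Q(\mu)/\kappa+t^2\operatorname{tr}\Sigma\le C\varepsilon V/\eta .$$

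Since $h$ is Gaussian, $\mathbb E\|h\|_2^4\le3(\mathbb E\|h\|_2^2)^2$. We claim that

$$|z_i^t-\mu_i|\le5\min\{|\mu_i|,1\}+5|h_i|\,\mathbf 1_{\{|h_i|>\varepsilon/2\}} .$$

If $|\mu_i|$ and $|h_i|$ are both at most $\varepsilon/2$, then $z_i^t=0$ by Lemma 3.2(b). Otherwise the claim follows from $|z_i^t-\mu_i|\le2\varepsilon+|h_i|$. Consequently

$$\|z^t-\mu\|_2\le5\sqrt{\operatorname{cap}(\mu)}+5\|h\|_2,\qquad\|z^t-\mu\|_1\le5\operatorname{cap}(\mu)+10\|h\|_2^2/\varepsilon .$$

Also $\operatorname{cap}(\mu)\le\operatorname{cap}(\nu)+\|\mu-\nu\|_1\le42V$. Now (4.1) and $V\le52k$ yield

$$\mathbb E\,\big|(z^t-\mu)^*E(z^t-\mu)\big|\le C\delta V/\eta^2\le C\eta f^\star .$$

Lemma 3.6(a) gives $\mathbb Ef(z^t)\le(1+C\eta)\alpha f^\star$. By Markov's inequality, the best of $\lceil C/\eta\rceil$ independent samples is within a further factor $1+\eta$ with probability at least $2/3$. □

**The proof of Theorem 2.4.** Let $\kappa=\rho+L$. Choose a list in (2.1) whose ratio is close to $\alpha$ and exceeds $1$. Its members are not all constant. For such lists the infimum is attained in a locally bounded range of $t$, so the ratio is continuous in the values and probabilities. We may therefore assume that the list is as in Lemma 3.7. Apply that lemma with a small $\eta'>0$.

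Let $\mathsf H$ be the orthogonal Walsh–Hadamard matrix of order $4^j$, whose entries are $\pm2^{-j}$. For $1\le i\le L$, let $B_i$ be the $L$-fold tensor product with $\mathsf H$ in position $i$ and the identity elsewhere. Put $A=[B_1,\dots,B_L]$. Then $m=4^{jL}$, $n=Lm$ and $AA^*=LI$. The entries of $A^*A-I$ have magnitude at most $4^{-j}$. Set

$$D=D_0\oplus I_{n-n_0},\qquad y=(y_0,0),\qquad b=Ay,\qquad\lambda=\rho/\kappa,\qquad k=p_0 .$$

Then $D^*y$ is $k$-sparse and $\tau=1$. If $v$ is $s$-sparse, then $Dv$ is $(n_0+s)$-sparse, so $\delta_s\le(n_0+s)4^{-j}$.

Let $s=2p_0+\lceil C_1N\rceil$, where $C_1=J_*(\kappa/(q(1-q)))^{q/(2-q)}$. Take the least $j$ with $(n_0+s)4^{-j}\le\min\{\delta,\eta'\}$. The instance has polynomial size and $\delta_{2k}\le\delta$.

Since $Q$ vanishes at $D^*y$, we have $Q(z)=\frac12(z-D^*y)^*H(z-D^*y)$. Let $f_1$ be $f$ with $H$ replaced by $H_1=\kappa(I-D^*D)+D^*D$. Because $1/\kappa+1/\gamma=1$,

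$$f_1(z)=\|z\|_q^q+\min_x\Big\{\frac\kappa2\|D^*x-z\|_2^2+\frac\gamma2\|x-y\|_2^2\Big\}.$$

Thus $\min f_1=\min\Phi$, and the minimum is attained on the first $p_0$ coordinates. Whenever $z-D^*y$ is $s$-sparse, the formula $E=D^*(I-A^*A)D$ from the proof of Lemma 3.4 and $H_1\succeq I$ give

$$|f(z)-f_1(z)|\le\eta'f_1(z).$$

In the YES case, it follows that $f^\star\le(1+\eta')N(\sum_jJ(X_j)+\eta')$.

In the NO case, suppose that $f^\star\le NJ_*$. At a nonzero entry of $z^\star$, the second derivative test gives $q(1-q)|z_i^\star|^{q-2}\le H_{ii}\le\kappa$. Hence $z^\star$ has at most $C_1N$ nonzero entries, and $z^\star-D^*y$ is $s$-sparse. Therefore $f^\star\ge(1-\eta')N(J_*-\eta')$. This bound is trivial if $f^\star>NJ_*$.

For a suitable list and small $\eta'$, the gap between the two cases exceeds $(1-\eta)\alpha$. □

**The proof of Theorem 2.5.** *Upper bound.* Let $\mu=\mathbb EX$, $Z=\operatorname{prox}(X)$ and $a=\mathbb EZ$. Since $1/\kappa+1/\gamma=1$, the Cauchy–Schwarz inequality gives $\kappa\operatorname{Var}(X-Z)+\gamma\operatorname{Var}X\ge\operatorname{Var}Z$. Thus

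$$J(X)\ge P+\frac\kappa2(\mu-a)^2,\qquad P=\mathbb E\big[|Z|^q+\tfrac12(Z-a)^2\big].$$

If $|a|\le1$, then $|z|^q+z^2/2\ge|z|$ gives $P\ge|a|-a^2/2\ge|a|/2$. If $|a|>1$, apply $|v|^q+\frac12(v-1)^2\ge\frac12$ to $v=Z/a$ to get $P\ge|a|^q/2$.

On the other hand, $e(a)\le|a|^q$ and $e(a)\le(|a|^q)^{1-\theta}(\kappa a^2)^\theta=\kappa^\theta|a|$. So $e(a)\le2\kappa^\theta P$ in both cases. By Lemma 3.2(a) and Cauchy–Schwarz,

$$J(X^{(0)})=e(\mu)\le\Big(\sqrt{2\kappa^\theta P}+\sqrt{\kappa/2}\,|\mu-a|\Big)^2\le(2\kappa^\theta+1)J(X).$$

*Strict inequality.* Let $a=\min_{z>0}(z^{q-1}+z/2)$. The function $|z|^q+\frac12(z-a)^2$ has exactly two minimizers: $0$ and the point attaining the minimum that defines $a$. Hence $\chi(u)=e(u)+\frac\gamma2(u-a)^2$ also has exactly two minimizers, their images under $z\mapsto(\kappa z+\gamma a)/(\kappa+\gamma)$.

Let $X$ be uniform on these two points. Then $J(X^{(t)})-J(X)=\mathbb E\chi(X^{(t)})-\min\chi$. This is positive for all $t\ge0$, continuous in $t$, and tends to infinity. So $\alpha>1$.

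*Lower bound.* We may now assume $\kappa\ge2$, so that $\gamma\le2$. Let $X$ equal $1$ with probability $\varepsilon$ and $0$ otherwise. Since $X^{(t)}\ge\varepsilon$ with probability at least $1/2$, and $e(\varepsilon)=\varepsilon^q/2$,

$$J(X)\le2\varepsilon,\qquad J(X^{(t)})\ge\varepsilon^q/4\quad\text{for all }t\ge0.\tag{4.6}$$

The ratio is at least $\varepsilon^{q-1}/8=\kappa^\theta/8$. □

**The proof of Proposition 2.7.** Let $1/\varepsilon$ be a large integer and $\kappa=\varepsilon^{q-2}$. Apply Lemma 3.7 to the variable in (4.6). Take $D=D_0$, $b=y_0$, and

$$\Theta(x)=\|D^*x\|_q^q+\|x-b\|_2^2\ge\Phi(x).$$

This is twice the objective of (1.2) with $\lambda=1/2$. In the YES case, the vector $x$ of the lemma has $\Theta(x)\le3\varepsilon N$. In the NO case, $\Theta\ge\varepsilon^qN/5$ everywhere. Taking $\varepsilon$ small proves (a).

For (b), run the decoder with $k=\varepsilon N+1$ and $r=\lceil\sqrt k\rceil$. In the YES case, $\sigma_k(D^*x)_q\le1$ and $\|b-x\|_2\le r$. Its output then satisfies $\|\hat x-x\|_2\le3K\sqrt k$ and $\|D^*(\hat x-x)\|_q^q\le(3K)^qk$. Hence $\Theta(\hat x)\le CK^2\varepsilon N$, which distinguishes the two cases when $\varepsilon$ is small.

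Finally, the error $h$ of the constrained minimizer satisfies $\|h\|_2\le2r$. Let $S$ index the $k$ largest entries of $D^*x$. Minimality gives

$$\|D^*h\|_q^q\le2\|(D^*h)_S\|_q^q+2\sigma_k(D^*x)_q^q\le2k^{1-q/2}(2r)^q+2\sigma_k(D^*x)_q^q.\qquad\square$$

**The proof of Proposition 2.8.** Rescaling $z$ and the objective makes $\lambda=1$ without changing the Hessian. The pair $(Q,0)$ is then $(\kappa,k,0)$-admissible for any integer $k\ge\max\{1,Q(0)\}$. The proof of Theorem 2.3 applies, and its running time depends on $k$ only through $\log k$.

For hardness, write $\kappa-1=a_1^2+\dots+a_4^2$ with rational $a_i$. Let $B$ be the stack of $I$ and the four matrices $a_i(I-D_0^*D_0)$, and let $b=BD_0^*y_0$ and $\lambda=1$. As in the proof of Theorem 2.4, the minimum equals $\min\Phi$, and Lemma 3.7 applies. □

**The proof of Lemma 3.2.** The function $\sqrt e$ is an infimum of $\sqrt{\kappa/2}$-Lipschitz functions. The other claims in (a) follow by scaling a minimizer toward zero, by taking $z=u$ or $z=0$, and by shifting a minimizer by $v$.

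For (b), let $z=\operatorname{prox}(u)$. Comparison with the candidate $u$ gives $\frac\kappa2|u-z|^2\le|u|^q-|z|^q\le|u-z|^q$, so $|u-z|\le2\varepsilon$. A minimizer lies between $0$ and $u$. If $0<z\le u\le\varepsilon$, then $z^q\ge\varepsilon^{q-1}z=\kappa\varepsilon z\ge\kappa uz$, so $z$ is strictly worse than $0$. The case $u<0$ is symmetric. □

**The proof of Lemma 3.3.** Put $v=2W/\gamma$. For a large integer $l$, let $Y$ take each of the values $\pm l$ with probability $v/(2l^3)$, and the value $0$ otherwise. Then $\operatorname{Var}Y=v/l$ and $lJ(Y)\le W+vl^{q-2}$. Append $l$ copies of $Y$ to the list. By (2.1), some $t_l$ satisfies

$$\sum_jJ(X_j^{(t_l)})+l\,\mathbb E\,e\big(t_l\sqrt{v/l}\,g\big)+t_l^2W\le\alpha\Big(\sum_jJ(X_j)+W\Big)+o(1).$$

The $t_l$ are bounded, so a subsequence converges to some $t$. Since $e(u)=\kappa u^2/2$ for $|u|\le\varepsilon$, Fatou's lemma shows that the middle term has lower limit at least $\kappa t^2v/2=(\kappa-1)t^2W$. □

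**The proof of Lemma 3.4.** Substituting $(\tau x,\tau z)$ into $F$ and dividing by $\lambda\tau^q$ gives

$$Q(z)=\min_x\Big\{\frac{\kappa}{2\rho}\|Ax-b/\tau\|_2^2+\frac\kappa2\|D^*x-z\|_2^2\Big\}.$$

Condition (A3) is Definition 2.2. Since $\|D^*x-z\|_2^2=\|x-Dz\|_2^2+\|(I-D^*D)z\|_2^2$, the Hessian is

$$H=\kappa(I-D^*D)+\kappa D^*A^*A(A^*A+\rho I)^{-1}D\preceq\kappa I .$$

Put $E=D^*(I-A^*A)D$. Then (A2) follows from the D-RIP and $\|Dv\|_2\le\|v\|_2$. Moreover,

$$H_1=\kappa(I-D^*D)+D^*\psi(A^*A)D,\qquad\psi(s)=\frac{\kappa s}{s+\rho}+1-s=1+\frac{s(L-s)}{s+\rho}.$$

For $0\le s\le L$ and $\rho\ge1$, we have $1\le\psi(s)\le1+L\le\kappa$. This proves (A1). If $AA^*=LI$, the eigenvalues of $A^*A$ lie in $\{0,L\}$, so $\psi(A^*A)=I$ for every $\rho>0$. □

**The proof of Lemma 3.5.** We first show that

$$\operatorname{cap}(z^\star)+Q(z^\star)\le26\min\{k,f^\star\}\le V.\tag{4.7}$$

The left side is at most $f^\star$, so it remains to bound it by $26k$. Let $S$ index the $k$ largest entries of $z^\circ$. Put $h=z^\star-z^\circ$ and $r=\|h\|_2/\sqrt k$. From $f(z^\star)\le f(z^\circ)$ and (A3),

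$$\|z^\star_{S^c}\|_q^q+Q(z^\star)\le\|h_S\|_q^q+k\le k(r^q+1).\tag{4.8}$$

Suppose that $r\ge1$. Then $\|h\|_q^q\le4kr^q$. The scalar inequality $|a|\le r^{1-q}|a|^q+a^2/r$ gives $\|h\|_1\le5kr$. By (4.2), $kr^2\le12kr^q+36\delta kr^2$, so $r^q\le r^{2-q}\le24$. Thus $r^q\le24$ in every case, and (4.8) gives (4.7).

Now let $h=\nu-z^\star$ and $S=\{i:|z_i^\star|>1\}$. By (4.7), $|S|+\|z^\star_{S^c}\|_1\le V$ and $\|\nu\|_1\le\|z^\star\|_1$. Therefore

$$\|h\|_1\le2\|h_S\|_1+2\|z^\star_{S^c}\|_1\le2\sqrt V\|h\|_2+2V .$$

Since $V\le52k$, (4.2) gives $\|h\|_2^2\le8V+\delta(16\|h\|_2+15\sqrt V)^2$. With $\delta\le2^{-10}$, this yields $\|h\|_2^2\le17V$. Hence $\|h\|_1\le11V$ and $\operatorname{cap}(\nu)\le12V$. □

**The proof of Lemma 3.6.** Put $Q_1(z)=Q(z)+\frac12(z-\mu)^*E(z-\mu)$ and $y=\mu+t\xi$. Then $u^t=y-\nabla Q_1(y)/\kappa$. Since $H_1\preceq\kappa I$, every $z$ satisfies

$$Q_1(z)\le Q_1(y)-\frac{\|\nabla Q_1(y)\|_2^2}{2\kappa}+\frac\kappa2\|z-u^t\|_2^2 .$$

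Add $\|z\|_q^q$, set $z=z^t$ and take expectations. This proves (a) with

$$\Lambda(t)=\sum_i\mathbb E\,e(u_i^t)+r_0+\frac{t^2}2\langle H_1G,\Sigma\rangle,\qquad r_0=Q(\mu)-\frac{\|\nabla Q(\mu)\|_2^2}{2\kappa}\ge0 .$$

By Lemma 3.2(a) and the triangle inequality in $L^2$, the squared Lipschitz constant of $\sqrt\Lambda$ is at most

$$\frac\kappa2\langle G^2,\Sigma\rangle+\frac12\langle H_1G,\Sigma\rangle=\frac\kappa2\langle G,\Sigma\rangle\le\frac\kappa2\operatorname{tr}\Sigma .$$

This proves (b).

For (c), choose $X_i$ with mean $u_i^0$ such that $(Z_i,X_i)$ has the same covariance matrix as $(\xi_i,(G\xi)_i)$. An affine function of $Z_i$ plus a multiple of an independent random sign does this, and is finitely valued. Then $X_i^{(t)}$ has the law of $u_i^t$, and

$$\sum_i\operatorname{Var}X_i=\langle G^2,\Sigma\rangle,\qquad\sum_i\mathbb E(X_i-Z_i)^2=\frac{\|\nabla Q(\mu)\|_2^2+\langle H_1^2,\Sigma\rangle}{\kappa^2}.$$

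Hence

$$\Psi=\sum_i\mathbb E\Big[|Z_i|^q+\frac\kappa2(X_i-Z_i)^2\Big]+r_0+\frac12\langle H_1G,\Sigma\rangle .$$

The matrices $G$ and $H_1$ commute, and $0\preceq\gamma G\preceq I\preceq H_1$. So $r_1=\frac12\langle H_1G-\gamma G^2,\Sigma\rangle\ge0$, and

$$\Psi\ge\sum_iJ(X_i)+r_0+r_1,\qquad\Lambda(t)=\sum_iJ(X_i^{(t)})+r_0+t^2r_1 .$$

Lemma 3.3, with $W+r_1$ in place of $W$, now gives (c), because $\alpha,\kappa\ge1$. □

**The proof of Lemma 3.7.** *Step 1: the subspace.* Take an instance from Lemma 3.8, with parameters fixed below. Instances with boundedly many vertices can be solved directly, so we may assume that $|\mathcal V|$ is large. As in [14, 15], let $\mathcal L$ be the space of families $\phi=(\phi_v)_{v\in\mathcal V}$, with $\phi_v\in\mathbb R^R$, such that

$$\sum_{l\in\pi_{e,v}^{-1}(i)}\phi_v(l)=\sum_{l\in\pi_{e,w}^{-1}(i)}\phi_w(l)\qquad\text{for all edges }e=(v,w)\text{ and all }i\in[R'].\tag{4.9}$$

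Put $N=|\mathcal V||\Omega|^R$, $\mu_j=\mathbb EX_j$ and $s^2=\sum_j\operatorname{Var}X_j>0$. For $a\in\mathbb R$ and $\phi\in\mathcal L$, define $u^{a,\phi}\in\mathbb R^{MN+1}$ as follows. One entry equals $aN$. The others are indexed by $(v,j,\omega)\in\mathcal V\times[M]\times\Omega^R$ and equal

$$a\mu_j+\sum_{l=1}^R\phi_v(l)\big(X_j(\omega_l)-\mu_j\big).$$

These vectors form a rational subspace $\mathcal S$. On it, put $\Phi_0(u)=\sum_ie(u_i)+\frac\gamma2\|u-u^{1,0}\|_2^2$. Independence of the $\omega_l$ gives

$$\Phi_0(u^{a,\phi})\ge\frac\gamma2(a-1)^2N^2+\frac N{|\mathcal V|}\sum_v\Xi(a,\phi_v),\tag{4.10}$$

where

$$\Xi(a,\varphi)=\sum_j\mathbb E_\omega\,e\Big(a\mu_j+\sum_l\varphi(l)(X_j(\omega_l)-\mu_j)\Big)+\frac\gamma2s^2\|\varphi\|_2^2 .$$

In the YES case, let $\phi_v$ be the standard basis vector of the label of $v$ in a satisfying labeling. Then $\phi\in\mathcal L$. The vector $u=u^{1,\phi}$ has the stated entries, and $\|u-u^{1,0}\|_2^2=Ns^2$.

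*Step 2: spread vectors are expensive.* Fix a small $\eta'>0$ and put $B^2=2J_*/s^2$. If $\|\varphi\|_2>B$, then $\Xi(a,\varphi)\ge J_*$. We claim that there is $\beta\in(0,B)$, independent of $R$, such that

$$|a-1|\le\beta,\quad\|\varphi\|_2\le B,\quad\|\varphi\|_\infty\le\beta\quad\Longrightarrow\quad\Xi(a,\varphi)\ge J_*-\eta'.\tag{4.11}$$

Otherwise there are counterexamples with $a\to1$, $\|\varphi\|_\infty\to0$ and $\|\varphi\|_2\to t$. By the Lindeberg central limit theorem, the argument of $e$ in the $j$-th term converges in law to $X_j^{(t)}$. Since $e$ is continuous and nonnegative, $\liminf\Xi\ge\sum_jJ(X_j^{(t)})\ge J_*$. This is a contradiction.

*Step 3: decoding.* This step follows [14, 15]. Set $\zeta=\frac{\eta'^2}4\big(\frac{\beta^2}{4B^2}\big)^2$, which determines $d$. Then choose $\varsigma$ with $\varsigma(16d^2B^2/\beta^2)^2\le\eta'^2/4$. For $\phi\in\mathcal L$, let

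$$\mathcal V_0=\{v:\|\phi_v\|_2\le B,\ \|\phi_v\|_\infty>\beta\}.$$

We show that $|\mathcal V_0|<\eta'|\mathcal V|$ in the NO case. Suppose not. For $v\in\mathcal V_0$, define

$$T_v=\{l:|\phi_v(l)|\ge\beta/2\},\qquad T_v'=\{l:|\phi_v(l)|\ge\beta/(4d)\}.$$

These sets have at most $4B^2/\beta^2$ and $16d^2B^2/\beta^2$ elements, respectively. By (i) and (iii) of Lemma 3.8, at least $\eta'^2|\mathcal E|/4$ edges $(v,w)$ inside $\mathcal V_0$ have their two maps injective on $T_v'$ and $T_w'$.

For such an edge, choose $l$ with $|\phi_v(l)|>\beta$ and put $i=\pi_{e,v}(l)$. By (ii) and injectivity, the left side of (4.9) has magnitude at least $3\beta/4$. On the right side, at most one label belongs to $T_w'$, and the others contribute at most $\beta/4$ in total. So some label in $T_w$ is mapped to $i$.

Choosing labels independently and uniformly from the sets $T_v$ therefore satisfies at least a $\zeta$ fraction of all edges in expectation. This contradicts the NO case.

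Now suppose that $\Phi_0(u^{a,\phi})\le NJ_*$. By (4.10), $(a-1)^2\le2J_*/N\le\beta^2$ for large $N$. Then (4.10), (4.11) and the bound on $|\mathcal V_0|$ apply. Thus, in the NO case,

$$\min_{\mathcal S}\Phi_0\ge N(1-\eta')(J_*-\eta').\tag{4.12}$$

*Step 4: a rational tight frame.* Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Perform Householder QR on a rational basis of $\mathcal S$, rounding each Householder vector to polynomially many bits. A reflection $I-2vv^*/(v^*v)$ with rational $v$ is rational and exactly orthogonal. We thus obtain, in polynomial time, a rational $D_0$ with $D_0D_0^*=I$ and $\|D_0^*D_0-\Pi\|\le2^{-p_0}$. Put $y_0=D_0u^{1,0}$.

In the YES case, take $x=D_0u$. Then $\|x-y_0\|_2^2\le Ns^2$. Since $\|u\|_2=O(N)$, we also have $\|D_0^*x-u\|_q^q=o(1)$. Lemma 3.2(a) gives $\Phi(x)\le N\sum_jJ(X_j)+N^q+1$, which proves the YES statement for large $N$.

In the NO case, any $x$ with $\Phi(x)\le NJ_*$ has norm $O(N)$. Hence $D_0^*x$ is within $O(2^{-p_0}N)$ of $\Pi D_0^*x\in\mathcal S$, and $D_0^*y_0$ is equally close to $u^{1,0}$. It follows that $\Phi(x)\ge\min_{\mathcal S}\Phi_0-o(1)$. For small $\eta'$, (4.12) completes the proof. □
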